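# Exploding Gradients from Attention Entropy Collapse: Tight Bounds for Wide Transformers at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai et al. (2023) observed that low attention entropy accompanies unstable Transformer training, and proposed σReparam, which controls the spectral norms of the weights. We determine how entropy affects gradients at initialization, and how much protection spectral control gives.

Our model is a residual stack of $L$ attention layers without normalization, with Gaussian weights under σReparam, value spectral norm $\gamma\le1$ and softmax temperature $\tau\le 1$. The numbers of heads and tokens are fixed, the input tokens are linearly independent, and the width tends to infinity first. Let $H_\ell$ be the expected attention entropy of layer $\ell$. We prove that with probability $0.99$ the logarithm of the gradient amplification is

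$$\gamma^2L+\sum_{\ell<L}H_\ell\log^2(1+\gamma/H_\ell),$$

up to constant factors and an additive $O(\log(2+\gamma/\tau))$.

Under the usual depth scaling $\gamma=L^{-1/2}$, gradients are therefore exponential in the inverse entropy, down to entropy $L^{-1/2}$. This consequence also holds with pre-normalization and MLP blocks. Without normalization, and at the default temperature, gradients can reach $\exp\Theta(\sqrt{L/\log L})$ while activations grow only by a factor of order $\sqrt L$. At $\gamma=\tau=1$, the mean squared amplification is $(5/4)^{L^2/2+O(L\log L)}$.

## 1 Introduction

Attention entropy is a common diagnostic of Transformer training. Zhai et al. (2023) found that it falls when training becomes unstable, and that lowering the softmax temperature can trigger both events. They bounded the entropy from below in terms of the spectral norms of the weights and of the layer input. Their remedy, σReparam, replaces each weight matrix $W$ by $\gamma W/\sigma(W)$, where $\sigma$ is the spectral norm and $\gamma$ is a learned scalar. In several tasks it let them remove layer normalization.

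Their work leaves open whether low entropy causes instability, and its theory concerns a single layer. This raises two questions. How large a gradient does a given level of entropy force in a deep network? How far can spectral control alone be pushed?

We answer both at random initialization, for a fixed number of heads and of linearly independent tokens, at sufficiently large width. Unless stated otherwise, the network consists of residual attention layers without normalization, and all weights have spectral norm at most one. Our results are as follows.

1. **Entropy.** Spectral control does not prevent collapse with depth. The expected entropy of layer $\ell$ has order $\tau(1+\gamma^2/4)^{-\ell/2}$ (Theorem 3.1).

2. **Gradients.** We give matching upper and lower bounds on the logarithm of the typical gradient in terms of these entropies (Theorem 3.2). When $\gamma^2L\le1$, they extend to Transformers with pre-normalization and MLP blocks (Proposition 3.3).

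3. **Depth scaling.** With $\gamma=L^{-1/2}$, lowering the temperature leaves activations bounded but raises gradients to $\exp\Theta(\sqrt L)$. Gradients stay bounded uniformly over all $\tau\le1$ exactly when $\gamma=O(1/L)$ (Corollaries 4.1 and 4.2).

4. **Smaller weights can be worse.** At $\tau=1$, reducing $\gamma$ from $L^{-1/3}$ to $2\sqrt{(\log L)/L}$ raises the gradient from $\exp\Theta(L^{1/3})$ to $\exp\Theta(\sqrt{L/\log L})$ (Corollary 4.3).

5. **Moments.** For fixed $\gamma$ and $\tau$, every gradient moment of order above one grows as $\exp\Theta(L^2)$. We find the leading constant (Theorem 3.4).

## 2 Related Works

Worst-case Lipschitz constants of attention were studied by Kim et al. (2021) and Castin et al. (2024). Emadi (2026) and Gu et al. (2026) give layerwise sensitivity bounds for Transformers, and the latter also examine networks without normalization. Bounds of this kind do not say how large the gradient is for typical weights and a given input.

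Signal propagation theory addresses that question. Noci et al. (2022) use a uniform-attention approximation to show that $L^{-1/2}$ scaling counters the rank collapse of Dong et al. (2021). Cowsik et al. (2024) and Alekseev (2026) compute averaged gradient norms by mean-field methods. The closest work is that of Giorlandino and Goldt (2025), who locate rank collapse and entropy collapse at initialization for long sequences, through an analogy with the random energy model. We fix the sequence length and keep the randomness of each attention matrix. We know of no earlier two-sided bound on the typical gradient that is uniform in depth, temperature and residual scale.

Several ingredients come from earlier work. Hron et al. (2020) showed that attention logits remain random, with Gaussian limits, at infinite width. The mean squared slope of a saturating unit is a standard calculation for tanh networks (Poole et al., 2016; Yang and Schoenholz, 2017). It predicts the term $\gamma^2/H$ to which our formula reduces when $H\gg\gamma$. Hanin and Nica (2020) analyze the gap between moments and typical values of gradients in ReLU networks. We compare attention rows using the contraction coefficient of Dobrushin (1956).

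For fully connected residual networks with independent weights, the critical branch scale is $L^{-1/2}$ (Marion et al., 2022). Bordelon et al. (2024) study the scale $1/L$ in Transformers in connection with feature learning. Corollary 4.2 gives a separate reason to use it.

## 3 Method

### 3.1 Attention Entropy

Fix the number of tokens $T\ge2$, the number of heads $h\ge1$, and a positive definite $G_0\in\mathbb R^{T\times T}$. The width $d$ is a multiple of $h$. The input is any deterministic $X_0\in\mathbb R^{T\times d}$ with $X_0X_0^\top/d=G_0$.

Each layer independently draws three $d\times d$ standard Gaussian matrices and applies σReparam to them. This gives $W_K$ and $W_Q$ of spectral norm $1$, and $W_V$ of spectral norm $\gamma\in(0,1]$. A superscript $a$ selects the $a$-th block of $d/h$ columns. With $\psi$ the row-wise softmax and $\tau\in(0,1]$, the layer computes

$$
A^a_\ell=\psi\!\left(\frac{X_\ell W_K^a(W_Q^a)^\top X_\ell^\top}{\tau\sqrt{d/h}}\right),\qquad
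X_{\ell+1}=X_\ell+\big[A^1_\ell X_\ell W_V^1,\dots,A^h_\ell X_\ell W_V^h\big].
$$

The default initialization of σReparam is $\gamma=\tau=1$. Lowering $\tau$ is the temperature intervention of Zhai et al.

Let $\mathrm{Ent}(A)$ be the average entropy of the rows of $A$, and let $J=\partial X_L/\partial X_0$. Define

$$
H_\ell=\mathbb E\,\mathrm{Ent}(A_\ell^1),\qquad R_\ell=(1+\gamma^2/4)^{\ell/2},\qquad \Gamma=\frac{\|J\|_F}{\sqrt{Td}} .
$$

The *gradient amplification* $\Gamma$ is the root mean square factor by which an isotropic output gradient grows when it is propagated back to the input embeddings.

Fix $\varepsilon\in(0,1)$. Positive constants $c,C$ may change from line to line. They depend only on $T,h,G_0,\varepsilon$, and $f\asymp g$ means $cg\le f\le Cg$. "For large width" means for all $d$ above a threshold that may also depend on $L,\gamma,\tau$.

**Theorem 3.1 (Entropy collapse at bounded spectral norm).** *Let $L\ge1$ and $\gamma,\tau\in(0,1]$. For large width,*

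$$H_\ell\asymp\tau/R_\ell\qquad(0\le\ell<L).$$

*Moreover, with probability at least $1-\varepsilon$, at every layer $\ell\le L$ all token norms are $\asymp R_\ell\sqrt d$ and all distances between distinct tokens are $\asymp\sqrt d$.*

This is consistent with the entropy bound of Zhai et al., which also depends on $\|X_\ell X_\ell^\top\|_2$. That factor grows along the residual stream. The tokens also become parallel as it grows, so entropy collapse and rank collapse occur together at large depth.

### 3.2 Gradient Growth

Our main result expresses the gradient amplification through the entropies. Put

$$\Psi=\gamma^2L+\sum_{\ell=0}^{L-1}H_\ell\log^2\!\Big(1+\frac{\gamma}{H_\ell}\Big).$$

**Theorem 3.2 (Entropy determines gradient growth).** *Let $L\ge1$ and $\gamma,\tau\in(0,1]$. For large width, with probability at least $1-\varepsilon$,*

$$c\Psi-C\log(2+\gamma/\tau)\ \le\ \log\Gamma\ \le\ C\Psi+C .$$

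**Near ties drive the growth.** Informally, expected entropy $H\ll1$ means that logits have size $1/H$. The gap $u$ between the two largest logits of a row then has density of order $H$ near zero. A layer with gap $u$ adds to a perturbation an orthogonal component of relative size $\gamma e^{-u}/H$. The expected logarithmic gain is therefore of order

$$H\int_0^\infty\log\big(1+\gamma^2H^{-2}e^{-2u}\big)\,du\ \asymp\ H\log^2(1+\gamma/H).$$

The proof must show that these gains compound even after the tokens have become almost parallel. We find a component of the perturbation that never decreases and that a suitable near tie amplifies with constant probability.

When $\gamma^2L\le1$, the other usual parts of a Transformer do not change the answer.

**Proposition 3.3.** *Suppose $\gamma^2L\le1$. Theorems 3.1 and 3.2 remain true after either or both of the following changes.*

- *Each attention layer is followed by a block $X\mapsto X+\phi(XW_1)W_2$. Here $W_1,W_2$ are fresh $d\times d$ Gaussian matrices rescaled to spectral norms $1$ and $\gamma$, and $\phi$ has a bounded continuous derivative. The constants may depend on $\phi$.*
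- *Each token entering a residual branch is first normalized by $x\mapsto\sqrt d\,x/\|x\|$.*

**Moments far exceed typical values.** In the basic model, rare runs of near ties dominate every moment above the first.

**Theorem 3.4 (Gradient moments).** *Fix $\gamma,\tau\in(0,1]$ and $r\ge1$. For $L\ge2$ and large width,*

$$-CL\log L\ \le\ \log\mathbb E\,\Gamma^r-\frac{r-1}{2}L^2\log(1+\gamma^2/4)\ \le\ CL .$$

*Here $C$ and the width threshold may also depend on $\gamma,\tau,r$.*

Thus at the default initialization, $\mathbb E\,\Gamma^2=(5/4)^{L^2/2+O(L\log L)}$, although $\Gamma$ is typically $e^{\Theta(L)}$. Appendix A proves the four statements of this section.

## 4 Consequences

We write $\log\Gamma\approx f$ if, for large width, $cf-C\le\log\Gamma\le Cf+C$ with probability at least $1-\varepsilon$.

### 4.1 Temperature Intervention

**Corollary 4.1.** *Let $\gamma=L^{-1/2}$, with or without the changes of Proposition 3.3. For large width, $H_\ell\asymp\tau$ at every layer, and all token norms are $\asymp\sqrt d$ with probability at least $1-\varepsilon$. If $\tau\ge L^{-1/2}$, then*

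$$\log\Gamma\approx1/\tau\asymp1/H_0 .$$

*If $\tau\le L^{-3/2}$, then $\Gamma\le C$ with probability at least $1-\varepsilon$.*

*Proof.* Here $R_\ell\le e^{1/8}$, so $\Psi\asymp1+L\tau\log^2(1+\gamma/\tau)$. In the first case use $\log(1+y)\asymp y$ for $y\le1$. In the second use $\log^2(1+y)\le C\sqrt y$. ∎

Changing the temperature alone therefore makes gradients exponentially large in $1/H_0$, without changing the order of the activation norms. The effect is not monotone. It reaches $\exp\Theta(\sqrt L)$ at entropy $L^{-1/2}$, and disappears once near ties are too rare to occur in any layer.

### 4.2 Depth Scaling

**Corollary 4.2.** *In the basic model, let $\gamma=\gamma_L\in(0,1]$ depend on the depth. At large width, $\Gamma$ is bounded in probability uniformly over $L$ and $\tau\in(0,1]$ if and only if $\gamma_L=O(1/L)$.*

*Proof.* Since $\log^2(1+y)\le y$, we always have $\Psi\le2\gamma L$. For the converse take $\tau=\gamma$. Every layer with $\ell\le\gamma^{-2}$ has $H_\ell\asymp\gamma$. Hence

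$$\Psi\ge c\big(\gamma^2L+\min(\gamma L,1/\gamma)\big)\ge c\min(\gamma L,L^{1/3}),$$

which is unbounded if $\gamma_LL$ is. ∎

### 4.3 Removing Normalization

**Corollary 4.3.** *In the basic model with $\tau=1$,*

$$\log\Gamma\approx\gamma^2L+\min(R_L,1/\gamma).$$

*Proof.* A layer with $R_\ell\le8/\gamma$ contributes $\asymp\gamma^2R_\ell\asymp R_{\ell+1}-R_\ell$ to the sum in $\Psi$. These terms telescope to a quantity $\asymp\min(R_L-1,1/\gamma)$. By (4) in Appendix A.4, they carry a constant fraction of the sum. ∎

For large $L$ this gives the following regimes.

| Value norm $\gamma$ | Activation growth $R_L$ | Gradient amplification $\Gamma$ |
|---|---|---|
| $L^{-1/2}$ | $\Theta(1)$ | $O(1)$ |
| $\sqrt{t/L}$, with $C\le t\le3\log L$ | $\Theta(e^{t/8})$ | $\exp\Theta(e^{t/8})$ |
| $2\sqrt{(\log L)/L}$ | $\Theta(\sqrt L)$ | $\exp\Theta(\sqrt{L/\log L})$ |
| $L^{-1/3}$ | $\exp\Theta(L^{1/3})$ | $\exp\Theta(L^{1/3})$ |
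| $1$ | $(5/4)^{L/2}$ | $\exp\Theta(L)$ |

In the second row the gradient is doubly exponential in the effective depth $t=\gamma^2L$. The next two rows show that a smaller spectral norm can give a much larger gradient. As its entropy decays, the network spends about $\gamma^{-2}$ layers at $H\asymp\gamma$, and each adds about $\gamma$ to $\log\Gamma$ on average.

## 5 Conclusion

In wide attention networks at initialization, the entropy profile determines the order of the logarithmic gradient amplification, up to the additive terms of Theorem 3.2. This gives a precise form of the link proposed by Zhai et al. It also limits their remedy: without normalization, spectral norms of at most one prevent neither entropy collapse nor gradients that far outgrow the activations.

Our results concern gradients at initialization and do not prove that training diverges. The width is taken large after the other parameters are fixed, and the constants depend on the sequence length, the number of heads and the input Gram matrix. MLP blocks and pre-normalization are covered only when $\gamma^2L\le1$. The bounds therefore make no numerical prediction for the models trained by Zhai et al.

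## A Proofs of Theorems 3.1, 3.2, 3.4 and Proposition 3.3

Put $\nu=\gamma/2$, $\beta=1/(4\tau)$ and $S_\ell=\beta R_\ell$. Then $S_\ell\ge\beta\ge1/4$. Within a layer we drop the layer and head indices, and a prime marks the next layer. "The past" means all randomness drawn before the current layer.

### A.1 The Infinite-Width Model

Let $\Xi_0\in\mathbb R^{T\times d}$ be standard Gaussian and independent of the weights. Let $\Xi_\ell$ be the derivative of $X_\ell$ in the direction $\Xi_0$. Then

$$\|\Xi_L\|_F^2/d=T\,\Gamma^2\chi,\tag{1}$$

where, given the weights, $\chi$ is a convex combination of squares of independent standard Gaussians.

By convexity, each moment of $\chi$ is bounded independently of the coefficients. Also $\mathbb Ee^{-t\chi}\le(1+2t)^{-1/2}$, so $\Pr(\chi\le y)\le2\sqrt y$. Hence $\log\chi$ is uniformly bounded in probability, and the conditional mean of $\chi^{r/2}$ lies between positive constants depending only on $r$. It therefore suffices to study $\|\Xi_L\|_F/\sqrt d$.

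We define a *limit model*, reusing the letters $X$ and $\Xi$. Start from $X_0=[G_0^{1/2},0]$ and $\Xi_0=[0,I_T]$ in $\mathbb R^{T\times2T}$. Given $X,\Xi$ with $n$ columns, draw an independent $n\times n$ standard Gaussian matrix $N$ for each head, and set

$$
Z=\beta XNX^\top,\quad \dot Z=\beta(\Xi NX^\top+XN\Xi^\top),\quad A=\psi(Z),\quad \dot A_i=F(A_i)\dot Z_i .
$$

Here a subscript $i$ denotes a row, and $F(p)=\mathrm{diag}(p)-pp^\top$. To form the next layer, for every head,

$$\text{append }\frac{\nu}{\sqrt h}AX\text{ to }X,\qquad\text{append }\frac{\nu}{\sqrt h}(A\Xi+\dot AX)\text{ to }\Xi,$$

as new columns.

**Lemma A.1.** *Fix $L,\gamma,\tau$ and let $d\to\infty$. The attention matrices and the Gram matrices of the $2T$ rows of $X_\ell/\sqrt d$ and $\Xi_\ell/\sqrt d$ converge jointly in law to the attention matrices and Gram matrices of the limit model. All positive moments of $\|\Xi_L\|_F/\sqrt d$ converge.*

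*Proof.* Stack $X$ and $\Xi$ into $U\in\mathbb R^{2T\times d}$, and put $Q=UU^\top/d$. Initially $Q\to\mathrm{diag}(G_0,I_T)$.

Condition on the past, and consider any sequence of values of $U$ along which $Q$ converges. For a $d\times d$ standard Gaussian $W$, the columns of $UW/\sqrt d$ are independent with law $\mathcal N(0,Q)$, and $\sigma(W)/\sqrt d\to2$ in probability (Geman, 1980). By the central limit theorem, the matrices

$$UW_K^a(W_Q^a)^\top U^\top/(\tau\sqrt{d/h})$$

converge to independent centered Gaussian matrices with covariance $\beta^2Q\otimes Q$. The logits and their derivatives are linear functions of these matrices, so their limiting law is that of the limit model.

A head outputs $BUW_V^a$, where $B=\begin{pmatrix}A&0\\ \dot A&A\end{pmatrix}$. By the law of large numbers, the Gram matrix of this output divided by $d$ is $\nu^2BQB^\top/h+o(1)$ in probability. Its inner products with the corresponding columns of $U$, divided by $d$, are $O(d^{-1/2})$ in probability. So $Q$ is updated as if the output were appended. Induction on $\ell$ gives convergence in law.

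For the moments, allow constants to depend on $L$, $\tau$ and the order of the moment. The spectral norm bounds give $\|X_\ell\|_F\le C\sqrt d$ and

$$\|\Xi'\|_F\le C\|\Xi\|_F+C\sqrt d\sum_{\text{heads}}\|\dot Z\|_F .$$

Normalized sums of products of independent Gaussians have bounded moments. So does $\sqrt d/\sigma(W)$ for large $d$, because $\sigma(W)$ is at least the norm of one column. Hence each conditional $L^r$ norm of $\|\dot Z\|_F$ is at most $C\|\Xi\|_F/\sqrt d$. By induction, all moments of $\|\Xi_L\|_F/\sqrt d$ stay bounded, and uniform integrability gives their convergence. ∎

From now on we work in the limit model. Bounds that hold with high probability transfer to large width after slightly loosening the constants and the probability.

### A.2 Proof of Theorem 3.1

Let $x_i$ and $\xi_i$ be the rows of $X$ and $\Xi$. We track three quantities:

- $\kappa$, the smallest of the $T$ singular values of $X$;
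- $\mu$, the distance from the origin to the affine hull of the tokens;
- $\Delta=\max_{i,j}\|x_i-x_j\|$.

Let $e_0$ be the unit vector pointing to the nearest point of the affine hull. Then $Xe_0=\mu\mathbf 1$.

**Lemma A.2.** *The quantities $\kappa$ and $\Delta$ never decrease. At every layer, $\Delta\ge\kappa\ge c$ and $cR\le\mu\le\|x_i\|\le CR$.*

*Proof.* Appending columns cannot decrease $\|X^\top b\|$ for any $b\in\mathbb R^T$. This gives the claims on $\kappa$ and $\Delta$. If the entries of $b$ sum to one, so do those of $A^\top b$. Therefore $\mu'^2\ge(1+\nu^2)\mu^2$, and $\mu_0>0$ because $G_0$ is positive definite. Each row of $AX$ is a convex combination of tokens, so $\max_i\|x_i\|^2$ grows by a factor of at most $1+\nu^2$. ∎

**Lemma A.3.** *There is $K=K(T,h,G_0,\varepsilon)$ such that $\Pr(\Delta_L>K)\le\varepsilon/10$ for all $L,\gamma,\tau$.*

*Proof.* Let $\delta\in[0,1]$ be the average over heads of $\max_{i,i'}\frac12\|A_i-A_{i'}\|_1$. Since $\|X^\top(A_i-A_{i'})\|\le\frac12\|A_i-A_{i'}\|_1\Delta$, we have

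$$\Delta'^2\le(1+\nu^2\delta)\Delta^2.\tag{2}$$

Put $\theta=\Delta/R$, which is at most $C$. We claim that

$$\mathbb E[\delta\mid\text{past}]\le\min(1-c,\ C\theta).\tag{3}$$

Fix a head, and let $\omega_1,\dots,\omega_T$ be independent standard Gumbel variables. Given $Z$, the index maximizing $Z_{ij}+\omega_j$ has law $A_i$. Using the same $\omega$ for all rows couples these laws. It is therefore enough to bound the probability that the rows do not all select the same index.

Let $N_0$ be the compression of $N$ to the span of the token differences. It is a standard Gaussian matrix of size $T-1$. If row $1$ selects $j$ and row $i$ selects $k\ne j$, then

$$|Z_{1j}-Z_{1k}+\omega_j-\omega_k|\le\beta\,|(x_i-x_1)^\top N(x_j-x_k)|\le\beta\Delta\|N_0\|_F\|x_j-x_k\| .$$

Condition on $\omega$ and on $(I-e_0e_0^\top)N$. This fixes $N_0$, since token differences are orthogonal to $e_0$. The variable $Z_{1j}-Z_{1k}$ remains Gaussian, with standard deviation $\beta\mu\|x_j-x_k\|$. A union bound over $j,k$ shows that the conditional probability of disagreement is at most $T^2\Delta\|N_0\|_F/\mu$. Thus

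$$\mathbb E[\delta\mid\text{past}]\le\mathbb E_{N_0}\min(1,C\theta\|N_0\|_F).$$

This is at most $C\theta$. It is also at most $1-c$, because $\theta$ is bounded and $\|N_0\|_F$ lies below any fixed positive number with positive probability. This proves (3).

By (2) and the first bound in (3), $\mathbb E[\theta'^2\mid\text{past}]\le(1-c\nu^2)\theta^2$. Hence $\mathbb E\theta_\ell\le Ce^{-c\nu^2\ell}$. The second bound in (3) now gives

$$\mathbb E\log(\Delta_L/\Delta_0)\le C\nu^2\sum_{\ell\ge0}e^{-c\nu^2\ell}\le C .$$

The logarithm is nonnegative, so Markov's inequality finishes the proof. ∎

Fix this $K$, and put $C_0=\log(2T^3)$. For $j\ne k$, say that $Z$ has a *$(j,k)$-tie of gap $u$* in rows $i\ne i'$ if:

- entry $j$ is the largest in row $i$, and $Z_{ij}-Z_{ik}=u$;
- the largest entry of row $i'$ exceeds all others in that row by at least $u+C_0$.

**Lemma A.4.** *Condition on a past with $\Delta\le K$. Let $i\ne i'$, $j\ne k$ and $0<\bar u\le8S$. A given head has a $(j,k)$-tie of gap at most $\bar u$ in rows $i,i'$ with probability at least $c\bar u/S$.*

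*Proof.* For $m\ne j$ put

$$V_m=\frac{Z_{ij}-Z_{im}}{S},\qquad \tilde V_m=\frac{(Z_{i'j}-Z_{i'm})-(Z_{ij}-Z_{im})}{\beta}.$$

The vector $(V,\tilde V)$ is centered Gaussian with covariance

$$\mathrm{Gram}(x_i/R,\ x_{i'}-x_i)\ \otimes\ \mathrm{Gram}(x_j-x_m:\ m\ne j).$$

Both factors have bounded entries. The second has all eigenvalues at least $\kappa^2$. The first has determinant at least $(\mu/R)^2\|x_{i'}-x_i\|^2\ge c$. So all eigenvalues of the covariance lie in $[c,C]$, and the density is bounded below on any fixed bounded set.

Consider the box in which $V_k\in[0,\bar u/S]$, all other $V_m\in[8,9]$, and all $\tilde V_m\in[4C_0,4C_0+1]$. Its volume is $\bar u/S$. On this box, every gap from entry $j$ in row $i$ is at least $u=SV_k$. The corresponding gap in row $i'$ is larger by at least $4C_0\beta\ge C_0$, so the tie occurs. ∎

We now bound the entropy. Let $p$ be a probability vector with largest entry $p_j$. The inequalities $-p_m\log p_m\le\sqrt{p_m}$ and $-p_j\log p_j\le1-p_j$ show that its entropy is at most $2\sum_{m\ne j}\sqrt{p_m}$. Hence row $i$ of $A$ has entropy at most

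$$2\sum_{j<k}e^{-|Z_{ij}-Z_{ik}|/2}.$$

Given the past, each gap is centered Gaussian with standard deviation $\beta\|x_i\|\|x_j-x_k\|\ge cS$. The expected entropy is therefore at most $C/S$.

Conversely, Lemmas A.3 and A.4 give a tie of gap at most $1$ with probability at least $c/S$. Some row then has two entries of size at least $1/(eT)$, so its entropy is at least $c$.

Thus the expected entropy is $\asymp1/S_\ell=4\tau/R_\ell$. Entropy is bounded and continuous, so Lemma A.1 transfers this to large width. Lemmas A.2 and A.3 give the claims on norms and distances. ∎

### A.3 The Derivative Through One Layer

Let $P=I-\mathbf 1\mathbf 1^\top/T$, and let $\Pi$ project onto the orthogonal complement of the span of the tokens. Define

$$\rho=\|P\Xi\Pi\|_F=\min_{B\in\mathbb R^{T\times T}}\|P\Xi-BX\|_F,\qquad s=\max_i\|\xi_i\| .$$

Then $\rho\le\|\Xi\|_F\le\sqrt T\,s$, with $\rho_0=\sqrt{T-1}$ and $s_0=1$.

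**Lemma A.5 (Amplification).** *Always $\rho'\ge\rho$. Moreover, the past determines a pair $j\ne k$ with the following property. Condition on the past and on the logits of all heads in the current layer. If the first head has a $(j,k)$-tie of gap $u$, then with probability at least $1/2$,*

$$\rho'^2\ge\rho^2\Big[1+c\big(\gamma S e^{-u}\kappa^2/\Delta\big)^2\Big].$$

*Proof.* In the minimization defining $\rho'$, discard the columns appended by all heads except the first. Then split the old columns using $\Pi$. This gives $\rho'^2\ge\rho^2+q^2$, where $q$ is the distance from

$$\Big[P\Xi(I-\Pi),\ \tfrac{\nu}{\sqrt h}P(A\Xi+\dot AX)\Big]$$

to the subspace $\mathcal V=\{[BX,\ \frac{\nu}{\sqrt h}BAX]:B\in\mathbb R^{T\times T}\}$. In particular $\rho'\ge\rho$.

*Choosing the pair.* Let $e_\perp$ be a top unit right singular vector of $P\Xi\Pi$, and put $b=\Xi e_\perp$. Then $Xe_\perp=0$ and $\|Pb\|\ge\rho/\sqrt T$. Let $b_j$ and $b_k$ be the largest and smallest entries of $b$. They satisfy $b_j-b_k\ge\rho/T$.

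*Isolating one Gaussian variable.* For the first head, write $N=g\,e_0e_\perp^\top+\tilde N$, where $g=e_0^\top Ne_\perp$ is standard Gaussian and independent of $\tilde N$. Since $Xe_\perp=0$, neither $Z$ nor $\Xi NX^\top$ involves $g$. Condition on everything except $g$. Then $\dot Z$ is affine in $g$ with slope $\beta\mu\mathbf 1b^\top$. The point displayed above is therefore affine in $g$ with slope $[0,Y]$, where

$$Y=\frac{\nu\beta\mu}{\sqrt h}PMX,\qquad M_m=F(A_m)b\quad(1\le m\le T).$$

*The slope is large.* Let $i,i'$ be the rows of the tie. Because $b_k$ is the smallest entry of $b$,

$$|M_{ik}|=A_{ik}\big(\langle A_i,b\rangle-b_k\big)\ge A_{ik}A_{ij}(b_j-b_k)\ge T^{-2}e^{-u}(b_j-b_k).$$

In the other row,

$$|M_{i'k}|\le A_{i'k}(1-A_{i'k})(b_j-b_k)\le Te^{-u-C_0}(b_j-b_k).$$

The second bound is half the first. So $\|PM\|_F\ge ce^{-u}\rho$, and hence $\|Y\|_F\ge c\gamma S\kappa e^{-u}\rho$.

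*The slope is far from $\mathcal V$.* Each row of $AX-X$ has norm at most $\Delta$, and $\|B\|_F\le\|BX\|_F/\kappa$. Therefore $\|BAX\|_F\le(1+\sqrt T\Delta/\kappa)\|BX\|_F$. It follows that for every $B$,

$$\|Y\|_F\le\big\|Y-\tfrac{\nu}{\sqrt h}BAX\big\|_F+C(\Delta/\kappa)\|BX\|_F .$$

Thus the distance $q_1$ from $[0,Y]$ to $\mathcal V$ is at least $c(\kappa/\Delta)\|Y\|_F$.

Finally, projecting onto $\mathcal V^\perp$ shows that $q\ge|g-g_0|\,q_1$ for some $g_0$ that does not depend on $g$. For every $g_0$, we have $\Pr(|g-g_0|\ge1/2)\ge1/2$. ∎

**Lemma A.6 (Upper bound).** *Given the past,*

$$1\le(s'/s)^2\le1+C\gamma^2+C\gamma^2\sum v^2e^{-2v|g|}\tilde g^2 .$$

*The sum is over heads, rows $i$ and pairs $j<k$. In each term, $v=\beta\|x_i\|\|x_j-x_k\|$, and $g,\tilde g$ are independent standard Gaussians. Different terms may be dependent.*

*Proof.* Appending columns cannot decrease $s$. The rows of $A\Xi$ have norm at most $s$, and

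$$(\dot AX)_i=\sum_{j<k}A_{ij}A_{ik}(\dot Z_{ij}-\dot Z_{ik})(x_j-x_k).$$

Write $Z_{ij}-Z_{ik}=vg$, so that $A_{ij}A_{ik}\le e^{-v|g|}$. The variable $\dot Z_{ij}-\dot Z_{ik}$ is centered and jointly Gaussian with $g$. By Lemma A.2, its standard deviation is at most $\beta s(\Delta+2\|x_i\|)\le C\beta s\|x_i\|$. Decompose it into a multiple of $g$ and a multiple of an independent $\tilde g$. The corresponding summand has norm at most

$$Cs\,ve^{-v|g|}(|g|+|\tilde g|)\le Cs\big(1+ve^{-v|g|}|\tilde g|\big).$$

Squaring and adding the appended blocks gives the claim. ∎

### A.4 Proof of Theorem 3.2

Put $y_\ell=\gamma S_\ell$, $f(y)=\log^2(1+y)/y$, and

$$\Sigma=\sum_{\ell<L}S_\ell^{-1}\log^2(1+y_\ell)=\gamma\sum_{\ell<L}f(y_\ell).$$

Changing $y$ by a bounded factor changes $f(y)$ by a bounded factor. So Theorem 3.1 gives $\Psi\asymp\gamma^2L+\Sigma$.

**Upper bound.** Jensen's inequality in $\tilde g$ and the bounded density of $g$ give

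$$\mathbb E\log\big(1+\gamma^2v^2e^{-2v|g|}\tilde g^2\big)\le\frac1v\int_0^{\gamma v}\frac{\log(1+y^2)}{y}\,dy\le\frac Cv\log^2(1+\gamma v).$$

When $\Delta_\ell\le K$, every $v$ in Lemma A.6 is $\asymp S_\ell$. For $t_n\ge0$ and $C\ge1$ we have $\log(1+C\sum t_n)\le C\sum\log(1+t_n)$. Hence

$$\mathbb E\sum_{\ell<L}\mathbf 1\{\Delta_\ell\le K\}\log\frac{s_{\ell+1}}{s_\ell}\le C(\gamma^2L+\Sigma).$$

The summands are nonnegative. By Markov's inequality and Lemma A.3, $\log s_L\le C\Psi$ with probability at least $1-\varepsilon/5$.

**Lower bound, first term.** Consider the last $T$ columns of $X_0$ and $\Xi_0$, together with all columns generated from them. The matrix $X$ vanishes on these columns, and so does $\dot AX$. On them, $\Xi$ therefore follows the recursion for $X$, started from $I_T$. The affine hull argument of Lemma A.2 shows that each row has norm at least $R_L/\sqrt T$. Thus, always,

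$$\log\|\Xi_L\|_F\ge\log R_L\ge c\gamma^2L .$$

**Lower bound, second term.** Let $y_*=\max(1,y_0)$ and $\mathcal I=\{\ell<L:y_\ell\le2y_*\}$. We first show that

$$\gamma\sum_{\ell\in\mathcal I}f(y_\ell)\ge c\Sigma.\tag{4}$$

This is immediate if $\mathcal I$ contains every layer, so suppose it does not. The sequence $y_\ell$ is geometric with ratio $\sqrt{1+\nu^2}\le\sqrt{5/4}$. Hence $\asymp\gamma^{-2}$ layers have $y_\ell\in[y_*,2y_*]$, and they contribute at least $cf(y_*)/\gamma$. The layers with $y_\ell\in[2^ny_*,2^{n+1}y_*]$ contribute at most $C(n+2)^22^{-n}f(y_*)/\gamma$. Summing over $n\ge1$ proves (4).

Now suppose $\Delta_\ell\le K$. Apply Lemma A.4 to the pair supplied by Lemma A.5, with

$$\bar u_\ell=1+\tfrac12\log\max(1,y_\ell)\le8S_\ell .$$

With conditional probability at least $p_\ell=c\bar u_\ell/S_\ell$, the quantity $\log\rho$ increases by at least

$$a_\ell=\tfrac12\log\big(1+c\min(y_\ell^2,y_\ell)\big).$$

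Treating $y_\ell\le1$ and $y_\ell>1$ separately gives $p_\ell a_\ell\ge c\gamma f(y_\ell)$. For $\ell\in\mathcal I$, we also have $a_\ell\le a_*:=C\log(2+\gamma/\tau)$.

Let $I_\ell$ indicate that this increase occurs or that $\Delta_\ell>K$. Its conditional mean is always at least $p_\ell$. So $\sum_{\ell\in\mathcal I}a_\ell I_\ell$ stochastically dominates the same sum with independent Bernoulli$(p_\ell)$ variables.

By (4), that sum has mean $m\ge c\Sigma$. Its variance is at most $a_*m$. By Chebyshev's inequality, with probability at least $1-\varepsilon/10$ it is at least

$$m-C\sqrt{a_*m}\ge m/2-Ca_* .$$

Since $\rho$ never decreases, Lemma A.3 gives $\log\rho_L\ge c\Sigma-Ca_*$ with probability at least $1-\varepsilon/5$.

Averaging the two lower bounds gives $\log\|\Xi_L\|_F\ge c\Psi-Ca_*$. Lemma A.1 and (1) transfer both the upper and lower bounds to $\Gamma$. ∎

### A.5 Proof of Proposition 3.3

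We first extend the limit model. Pre-normalization replaces the input of a branch by $\hat X=DX$, with $D=\mathrm{diag}(1/\|x_i\|)$. Its derivative is $\hat\Xi=D\Xi+\dot DX$, whose $i$-th row has norm at most $\|\xi_i\|/\|x_i\|$. Both $D$ and $\dot D$ are continuous functions of the Gram matrix $Q$.

For an MLP block, the law of large numbers shows that the Gram matrix of the rows of $\phi(XW_1)$ and $\phi'(XW_1)\odot\Xi W_1$, divided by $d$, converges to a continuous function of $Q$. As in Lemma A.1, multiplication by $W_2$ then acts by appending columns. The rows appended to $x_i$ and $\xi_i$ have norms at most $C\gamma(1+\|x_i\|)$ and $C\gamma\|\xi_i\|$, respectively. Convergence in law follows as before.

Appending columns cannot decrease $\kappa$, and each block multiplies $1+\max_i\|x_i\|^2$ by at most $1+C\gamma^2$. Since $\gamma^2L\le1$, all singular values of $X$ and $\hat X$ lie in $[c,C]$ deterministically. Without pre-normalization, take $D=I$. In either case, $R$ and the values of $\mu,\kappa,\Delta$ for $\hat X$ are all $\asymp1$.

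Lemma A.4, the entropy bounds and Lemma A.6 use only these size estimates and the bound $Cs$ on the rows of $\hat\Xi$. They therefore still apply. The MLP blocks add at most $C\gamma^2L\le C$ to $\log s_L$. This proves Theorem 3.1 and the upper bound of Theorem 3.2.

For the lower bound, repeat Lemma A.5 with $P=I$, so that $\rho=\|\Xi\Pi\|_F$. This quantity cannot decrease when columns are appended. Choose $e_\perp$ as there, and choose a row $i$ for which $b=D\Xi e_\perp$ has $|b_i|\ge c\rho$. Choose also a unit vector $w$ with $\hat Xw=(\alpha,0,\dots,0)^\top$ and $\alpha\ge c$.

This time isolate $g=e_\perp^\top Nw$. The logits do not involve $g$, and $\dot Z$ is affine in $g$ with slope $\beta b(\hat Xw)^\top$. Suppose there is a $(1,2)$-tie of gap $u$ with first row $i$. Then the slope of $\dot A_{i1}$ has absolute value

$$\beta\alpha|b_i|A_{i1}(1-A_{i1})\ge c\beta e^{-u}\rho .$$

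The slope $Y$ of the appended block therefore satisfies $\|Y\|_F\ge c\gamma\beta e^{-u}\rho$. Also $\|BA\hat X\|_F\le C\|BX\|_F$ for all $B$. The last two steps of Lemma A.5 now give

$$\rho'^2\ge\rho^2\big[1+c(\gamma Se^{-u})^2\big]$$

with conditional probability at least $1/2$. The second lower bound in A.4 then applies unchanged. The term $\gamma^2L\le1$ is absorbed by the additive constant. ∎

### A.6 Proof of Theorem 3.4

Constants may now depend on $\gamma,\tau,r$.

**Upper bound.** In Lemma A.6 we always have $v\le CR^2$, and $\mathbb E(ve^{-v|g|}|\tilde g|)^r\le Cv^{r-1}$. Hence $\mathbb E[(s'/s)^r\mid\text{past}]\le CR^{2(r-1)}$, and

$$\mathbb Es_L^r\le C^L\prod_{\ell<L}R_\ell^{2(r-1)}=C^L(1+\nu^2)^{(r-1)L(L-1)/2}.\tag{5}$$

**Lower bound.** We consider runs in which each token attends almost entirely to itself, with one near tie per layer. Put $u_0=\log(C_1L)$ for a large constant $C_1$. At layer $\ell$, take the pair $(j,k)$ of Lemma A.5. Let $\mathcal E_\ell$ be the event that:

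- $Z_{jj}-Z_{jk}\in[u_0,u_0+1]$ in the first head;
- every other gap $Z_{ii}-Z_{im}$ with $m\ne i$, in every head, is at least $u_0+1+C_0$.

On $\mathcal E_\ell$, every head has $\|A-I\|_2\le2T/(C_1L)$. The matrix $\bar G=XX^\top/R^2$ is bounded by Lemma A.2, and

$$\bar G'-\bar G=\frac{\nu^2}{(1+\nu^2)h}\sum_{\text{heads}}(A\bar GA^\top-\bar G).$$

So on $\mathcal E_\ell$ it changes by at most $C/(C_1L)$. For large $C_1$, we have $\bar G_\ell\succeq G_0/2$ whenever $\mathcal E_0,\dots,\mathcal E_{\ell-1}$ all occur.

Condition on such a past. Then $\kappa\asymp\Delta\asymp R$, and each $Z/(\beta R^2)$ has covariance $\bar G\otimes\bar G$. The $hT(T-1)$ gaps are a fixed surjective linear image of the logits. After division by $\beta R^2$, they therefore form a centered Gaussian vector with covariance eigenvalues in $[c,C]$.

In these coordinates, $\mathcal E_\ell$ contains a box with one side of length $1/(\beta R^2)$ and all others of length $1$. The box lies within distance $C(1+u_0/R^2)$ of the origin. Its probability is at least

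$$cR^{-2}\exp(-Cu_0^2/R^4).$$

On $\mathcal E_\ell$, the first head has a $(j,k)$-tie of gap at most $u_0+1$ in rows $j,k$. By Lemma A.5, with further conditional probability at least $1/2$, we have $\rho'\ge cR^2\rho/L$. Multiplying over the layers and using $\sum_\ell R_\ell^{-4}\le C$ gives

$$\mathbb E\rho_L^r\ge e^{-Cu_0^2}\prod_{\ell<L}\frac{cR_\ell^{2(r-1)}}{L^r}\ge e^{-CL\log L}(1+\nu^2)^{(r-1)L(L-1)/2}.$$

Together with (5), this bounds $\mathbb E\|\Xi_L\|_F^r$ on both sides. The moment convergence in Lemma A.1 and identity (1) transfer the bounds to $\mathbb E\,\Gamma^r$. ∎
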